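\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bv}{\bm{b}}
\newcommand{\vv}{\bm{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTone}{\mathrm{OPT}_{\mathrm{EF1}}}
\newcommand{\OPTx}{\mathrm{OPT}_{\mathrm{EFX}}}
\newcommand{\pg}{p^{\mathrm{G}}}

\title{Fair Sponsored Search Auctions:\\ The Cost of Competing with the Best Fair Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birmpas, Celli, Colini-Baldeschi and Leonardi proposed sponsored search auctions that are envy-free up to one slot (EF1) between groups of advertisers. Their bidders never overbid, and their platform may run a deficit proportional to the revenue of the Generalized Second Price (GSP) auction. We ask what fraction of the \emph{best fair welfare} can be reached with $k$ groups at a Bayes--Nash equilibrium, when every outcome must be EF1 for the true values that the advertisers receive.

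For individually rational mechanisms whose deficit is at most $d\le k$ times the GSP revenue, the answer is $1/k+\sqrt{d/k}$, up to factors polylogarithmic in $k$. If bidders can overbid, no payments guarantee more than $O(\log^2 k/k)$, and no deterministic truthful mechanism guarantees more than $(e+o(1))/k$. Round robin guarantees $1/k$. The impossibility results hold with common click-through rates. For large $k$ and $d=o(k)$, they hold in markets where fairness alone and incentives alone each cost almost nothing.
\end{abstract}

\section{Introduction}

A platform that sells ad slots may want to protect small businesses, or advertisers from particular regions, from being crowded out by richer competitors. Birmpas \emph{et al.}~\cite{BCCL} model this goal through envy-freeness between groups of advertisers. They run the Generalized Second Price (GSP) auction, redistribute the slots so that the groups are envy-free up to one slot (EF1) or up to any slot (EFX), and compensate the displaced bidders. For two groups, they bound the welfare loss by a constant factor and the compensation by a constant multiple of the GSP revenue. Their equilibrium analysis assumes \emph{conservative} bidders, who do not bid above their values. For $k$ groups, their welfare guarantees fall to $1/(2k)$ for EF1 and $1/(3k)$ for EFX.

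Against GSP or the unconstrained optimum, a loss of order $k$ has a simple cause. If the slots are identical and every group wants all of them, fairness splits them evenly, even when one group values them far more than the rest. This example says nothing about the quality of a mechanism, because every fair allocation in it is poor. A platform that has committed to fairness needs to know whether it can approach the \emph{best fair allocation}.

This benchmark was studied by Barman \emph{et al.}~\cite{BGJKN} for agents who each have one private scaling parameter. There the set of fair allocations does not depend on the bids, so VCG can select the best one and the only obstacle is computational. With groups, a bid changes what its group envies, and hence which allocations are fair. We show that this creates an obstacle that no amount of computation removes, and we determine how much money it takes to overcome it.

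\paragraph{Original contributions}
We require each realized outcome to be fair for the true values that the advertisers receive (Definition~\ref{def:fair}). Table~\ref{tab:results} summarizes the results.

In Section~\ref{sec:fair} we give the construction behind the impossibility results. It shows that, for large $k$, round robin is within a factor $e+o(1)$ of the best deterministic truthful mechanism, even against the fair benchmark (Theorem~\ref{thm:det}).

Section~\ref{sec:budget} contains the main result (Theorem~\ref{thm:main}). With conservative bidders and a deficit of at most $d$ times the GSP revenue, no individually rational mechanism beats $1/k+\sqrt{d/k}$ by more than a polylogarithmic factor. The mechanism may randomize, know the prior, and select its best Bayes--Nash equilibrium. It may also relax EF1 by any constant factor. We then match this bound, up to the logarithms, with a prior-independent mechanism (Theorem~\ref{thm:mech}).

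For every fixed $d>0$, the optimal guarantee is therefore $k^{-1/2+o(1)}$. This includes $d=1$ and $d=3$, the deficits allowed by the two-group guarantees of~\cite{BCCL}. The guarantee drops to $k^{-1+o(1)}$ if we forbid deficits or if bidders can overbid. Finally, Section~\ref{sec:poc} extends the positive result to no-regret learners, at an arbitrarily small extra cost.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Bidders & Mechanisms & Achievable & Upper limit\\
\midrule
unrestricted & deterministic, truthful & $1/k$ & $(e+o(1))/k$\\
unrestricted & randomized, any payments & $1/k$ & $O(\log^2k/k)$\\
conservative & randomized, IR, deficit $\le d\,\pg$ & $\Omega\bigl(1/k+\sqrt{d/k}\bigr)$ & $O\bigl(\log^2k/k+\sqrt{d/k}\,\log k\bigr)$\\
\bottomrule
\end{tabular}
\caption{Fraction of the optimal EF1 welfare that can be guaranteed with $k$ groups. Here $\pg$ is the GSP revenue, $0\le d\le k$, and IR means individually rational. No bound on running time is imposed.}
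\label{tab:results}
\end{table}

\section{Preliminaries}

\paragraph{Sponsored search framework}
A \emph{market} has slots $[m]=\{1,\dots,m\}$ and a set $I$ of bidders, partitioned into $k\ge2$ groups $I_w$ of at least $m$ bidders each. Bidder $i$ belongs to the publicly known group $g(i)$ and has a private value $v_i\ge0$ per click. Group $w$ has public click-through rates $\alpha_{1,w}\ge\dots\ge\alpha_{m,w}\ge0$. The rates are \emph{common} if they do not depend on $w$, in which case we write $\alpha_j$.

An \emph{outcome} is a matching of bidders to slots, possibly partial. We write $x_i$ for the rate that bidder $i$ receives (zero if she has no slot), and $J_w$ for the set of slots held by group $w$. The utility of $i$ is $v_ix_i$ minus her payment. The social welfare is $\SW=\sum_iv_ix_i$, and $\OPT(\vv)$ is its maximum over all outcomes.

\paragraph{GSP auction}
Given bids $\bv$, the \emph{effective bid} of $i$ for slot $j$ is $\alpha_{j,g(i)}b_i$. GSP processes the slots in order. It gives slot $j$ to the remaining bidder $\pi(j)$ with the highest effective bid, at price
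\[
\alpha_{j,g(\pi(j+1))}\,b_{\pi(j+1)},
\]
where $\pi(m+1)$ is the runner-up for slot $m$. The sum of these prices is $\pg(\bv)$. No winner pays more than her effective bid, so $\pg(\bv)\le\OPT(\bv)$.\footnote{We absorb the quality factors $\gamma_w\le1$ of~\cite{BCCL} into the rates. The prices in~\cite{BCCL} are also divided by the winner's quality factor. This can only increase $\pg$, so our positive results remain valid. Our impossibility results take $\gamma_w=1$.}

\paragraph{Mechanisms and equilibria}
A \emph{mechanism} maps bids to a lottery over outcomes and payments. Payments may be negative, and the \emph{deficit} is minus their sum. Following~\cite{BCCL}, a mechanism is \emph{$(1+d)$-budget balanced} if its revenue is at most $(1+d)\pg(\bv)$ below that of GSP. Equivalently, its deficit is at most $d\,\pg(\bv)$.

Values are drawn from a prior with finite support, and bidders maximize expected utility. An \emph{unrestricted} bidder has the same bids available whatever her value. A \emph{conservative} bidder uses only bids $b_i\le v_i$, both in her strategy and in the deviations she considers. A \emph{Bayes--Nash equilibrium} (BNE) is a profile of independently randomized strategies in which no bidder, given her value, has a profitable deviation. It is \emph{individually rational} if every bidder has nonnegative expected utility given her value. A mechanism is \emph{truthful} for a class of bidders if bidding $v_i$ is a dominant strategy for them.

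We use Myerson's lemma~\cite{Myerson} in the following form. In a mechanism that is truthful for unrestricted bidders, each bidder's expected rate is nondecreasing in her own bid. Conversely, any rule with this monotonicity property becomes truthful and individually rational with suitable nonnegative payments.

\section{Group Fairness and Truthful Auctions}\label{sec:fair}

This section fixes the fairness notion and describes the markets in which it conflicts with incentives. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Preliminary definitions}
Let $V_w(S,\vv)$ be the largest total value that the members of group $w$ can obtain from the slots in $S$. An outcome is \emph{sorted} if, within each group, the $j$-th best slot goes to the $j$-th highest bidder, with ties broken in a fixed order.

\begin{definition}\label{def:fair}
Let $\beta\in(0,1]$. An outcome is \emph{$\beta$-EF1} for $\vv$ if, for all groups $w\ne w'$ with $J_{w'}\neq\varnothing$, some $j\in J_{w'}$ satisfies
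\[
\sum_{i\in I_w}v_ix_i\ \ge\ \beta\,V_w(J_{w'}\setminus\{j\},\vv).
\]
It is \emph{EF1} if this holds with $\beta=1$, and \emph{EFX} if it holds with $\beta=1$ for every $j\in J_{w'}$. An equilibrium is $\beta$-EF1 if, with probability one, its outcome is $\beta$-EF1 for the true values.
\end{definition}

For truthful bids and sorted outcomes, the left-hand side equals $V_w(J_w,\vv)$, and these are the definitions of~\cite{BCCL}. For other bids our requirement is stronger than comparing the sets $J_w$ under the true values, as is done in~\cite[Theorem~1]{BCCL}. We do not credit a group with one member's value for a slot that another member receives. Our impossibility results rely on this.

We write $\OPTone(\vv)$ and $\OPTx(\vv)$ for the best welfare of an EF1 and of an EFX outcome. Thus $\OPTx\le\OPTone\le\OPT$.

\paragraph{Round robin}
Split the slots into the $k$ bundles $R_q=\{q,q+k,q+2k,\dots\}\cap[m]$, for $q\in[k]$. The \emph{best round robin} rule gives one bundle to each group. Among all such outcomes, it selects a sorted one with the highest declared welfare. Define
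\[
T(\bv)=\sum_wV_w([m],\bv),\qquad t(\bv)=\max_i\alpha_{1,g(i)}b_i .
\]
The following baseline combines standard facts about round robin and VCG.

\begin{proposition}\label{prop:rr}
Best round robin is monotone, and hence truthful with nonnegative payments. Its outcome is EF1 for $\bv$, and its declared welfare is at least $\max\{t(\bv),T(\bv)/k\}\ge\OPT(\bv)/k$.
\end{proposition}

\paragraph{Leaders and followers}
Our markets have one majority group $h$ and $n=k-1$ minority groups. There are $n$ \emph{premium} slots, followed by many \emph{ordinary} slots. Most of the available welfare comes from giving ordinary slots to the majority. Each minority group has a \emph{leader} with an uncertain value and many low-value \emph{followers}. If the leader gets enough value from a premium slot, her group asks for nothing else. Otherwise, it claims ordinary slots.

A leader with a \emph{lower} value needs a \emph{better} slot to satisfy her group. The best fair outcome therefore favors low-value leaders, whereas incentives favor high-value ones. In the next lemma, $y=|J_h|/m$ is the majority's share of the slots.

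\begin{lemma}\label{lem:market}
Fix rates $1\ge\alpha_1\ge\dots\ge\alpha_n>0$, a finite set $\Theta$ of positive numbers, a threshold $\tau>0$, an accuracy $\varepsilon>0$, and a quota $\kappa(w)\in(0,1]$ for each $w\in[n]$. There is a market with groups $h,1,\dots,n$ and common rates, whose premium slots have rates $\alpha_1,\dots,\alpha_n$ and whose ordinary slots have a smaller rate. Each group $w\in[n]$ has one leader, and all other bidders have fixed values. For every choice of the leaders' values in $\Theta$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Each leader values an ordinary slot at most $\varepsilon\tau$. Every outcome has welfare at most $y+n\tau+\varepsilon$ plus the value that the leaders obtain from premium slots.
\item If the leaders can be matched to the premium slots so that each obtains value at least $2\tau$, then some EFX outcome fills all slots and has welfare at least $1-\varepsilon$.
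\item Suppose that an outcome is $\beta$-EF1, that $y\ge\kappa(w)$, and that the leader of group $w$ obtains value at most $\eta\tau$. Then $|J_w|/m\ge(\beta-\eta-\varepsilon)\,\kappa(w)$.
\end{enumerate}
\end{lemma}

With suitably chosen rates, a deterministic monotone rule must sometimes leave about $n/e$ leaders short, although all of them could have been satisfied. Their groups then hold the majority to a share of order $1/k$.

\begin{theorem}\label{thm:det}
Fix $\beta\in(0,1]$ and $\xi>0$. For all sufficiently large $k$, there is a market with $k$ groups and common rates with the following property. For every deterministic mechanism that is truthful for unrestricted bidders and always $\beta$-EF1 under truthful bidding, there is a profile $\vv$ at which
\[
\OPTx(\vv)\ge(1-\xi)\,\OPT(\vv)
\qquad\text{and}\qquad
\SW\le\frac{e+\xi}{\beta k}\,\OPTx(\vv).
\]
\end{theorem}

At this profile VCG is truthful and optimal, and some EFX outcome is nearly optimal. The loss comes from asking for both properties together.

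\section{Efficiency and Budget Balance}\label{sec:budget}

The model of~\cite{BCCL} offers a way around Theorem~\ref{thm:det}. A conservative low-value leader cannot pretend to have a high value. The platform can therefore give her the better slot, provided that it pays high-value leaders not to imitate her. It can also reduce the cost by doing this only occasionally. Our main result bounds what any such scheme can gain. Put
\[
\Lambda=\log_2\frac{k}{1+d},\qquad r(k,d)=\frac{\Lambda^2}{k}+\Lambda\sqrt{\frac dk}.
\]

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1]$ there is a constant $c$ such that the following holds for all $d\ge0$ and $k\ge c(1+d)$. There is a market with $k$ groups, common rates, and independent values, each supported on at most two points, in which
\[
\E[\OPTx]\ge\bigl(1-c\,r(k,d)\bigr)\,\E[\OPT].
\]
Moreover, the following hold for every mechanism.
\begin{enumerate}[label=(\roman*)]
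\item If bidders are conservative, then every individually rational $\beta$-EF1 BNE with expected deficit at most $d\,\E[\pg(\bv)]$ satisfies
\[
\E[\SW]\le c\,r(k,d)\,\E[\OPTx].
\]
\item If bidders are unrestricted, then in the market for $d=0$ every $\beta$-EF1 BNE satisfies
\[
\E[\SW]\le c\,\frac{(\log_2 k)^2}{k}\,\E[\OPTx],
\]
whatever the payments are.
\end{enumerate}
\end{theorem}

In this market low-value leaders are rare, so serving a few of them requires paying many others. A single kind of low-value leader would not give the bound. The platform could serve almost all such leaders with small probability, and gain a great deal whenever it does. We therefore use several classes of leaders, with geometrically decreasing quotas and rates. Whatever share the majority receives, some class must be served, and the resulting rents are proportional to that share.

\paragraph{A matching mechanism}
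If $d<5/k$, use best round robin with Myerson payments. Otherwise, let $\lambda=\min\{1/4,\sqrt{d/(5k)}\}$, and call a bid profile \emph{active} if
\begin{equation}\label{eq:active}
\OPT(\bv)\ge4\,t(\bv)\qquad\text{and}\qquad T(\bv)\le\lambda k\,\OPT(\bv).
\end{equation}
At an active profile, with probability $\lambda$, select a sorted outcome of maximum declared welfare among those that are EF1 for $\bv$. In all other cases, use best round robin.

Fix $\bv_{-i}$, and let $x_i(z)$ be the expected rate of bidder $i$ when she bids $z$. Her expected payment is
\begin{equation}\label{eq:pay}
P_i=b_i\,x_i(b_i)-\int_0^{b_i}\bar x_i(z)\,\mathrm dz,
\qquad\text{where }\ \bar x_i(z)=\sup_{0\le z'\le z}x_i(z').
\end{equation}
If $P_i\le0$, she receives $-P_i$ regardless of the lottery. If $P_i>0$, she pays $P_i/x_i(b_i)$ times her realized rate. The use of the monotone envelope $\bar x_i$ comes from the theory of one-directional incentive constraints; see Kr\"ahmer and Strausz~\cite{KS}. The new step is to bound the transfers by the GSP revenue.

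\begin{theorem}\label{thm:mech}
For every $d\ge0$ and every market with $k$ groups, with common or group-specific rates, this mechanism is truthful for conservative bidders. Under truthful bidding, every realization is EF1, gives each bidder nonnegative utility, and has deficit at most $d\,\pg(\vv)$. At every profile $\vv$, the expected welfare is at least
\[
\max\Bigl\{\frac1k,\ \min\Bigl\{\frac14,\sqrt{\frac d{5k}}\Bigr\}\Bigr\}\cdot\OPTone(\vv).
\]
\end{theorem}

The mechanism computes an optimal EF1 outcome, and we make no claim about its running time.

\section{Price of Composition}\label{sec:poc}

The price of composition of~\cite{BCCL} compares the equilibrium welfare of a fair mechanism with the welfare of GSP. We now state our results for the analogous ratio against the fair benchmark, first at the best equilibrium and then at the worst.

\begin{definition}
Let $\rho(k,d)$ be the supremum of the numbers $\rho$ with the following property. For every market with $k$ groups and every prior, some $(1+d)$-budget balanced mechanism has an individually rational EF1 BNE of conservative bidders with $\E[\SW]\ge\rho\,\E[\OPTone]$.
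\end{definition}

\begin{corollary}\label{cor:rho}
Uniformly over $k\ge2$ and $0\le d\le k$,
\[
\Omega\Bigl(\frac1k+\sqrt{\frac dk}\Bigr)\ \le\ \rho(k,d)\ \le\ O\Bigl(\frac{\log^2k}{k}+\sqrt{\frac dk}\,\log k\Bigr).
\]
Moreover, $\rho(k,d)=\Omega(1)$ if and only if $1+d=\Omega(k)$.
\end{corollary}

For learning bidders, let each bidder have a finite set of bids that contains her possible values. A \emph{Bayesian coarse correlated equilibrium} (BCCE) is a joint distribution of values and permitted bids, consistent with the prior, in which no bidder, given her value, gains by switching to a fixed permitted bid. These distributions describe the long-run play of no-regret learners~\cite{CKK,HST}.

In this finite game a BNE exists, and every BNE is a BCCE. Theorem~\ref{thm:main} thus also limits the worst BCCE of any $(1+d)$-budget balanced mechanism whose equilibria are all individually rational and $\beta$-EF1. In the other direction, the positive result needs no equilibrium selection.

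\begin{corollary}\label{cor:bcce}
Let $\zeta>0$. At an additional deficit of at most $\zeta$, the payments in Theorem~\ref{thm:mech} can be changed so that every BCCE of conservative bidders is truthful. Every such BCCE is then EF1 and attains the welfare guarantee of Theorem~\ref{thm:mech}.
\end{corollary}

\section{Discussion and Future Works}

Against the best fair allocation, a mechanism can beat the $1/k$ guarantee of round robin by a polynomial factor only if bidders are conservative and the platform accepts a deficit. The gain then grows, up to logarithms, as the square root of the deficit.

Several questions remain. The logarithmic gap in Corollary~\ref{cor:rho} is open, as is the right constant between $1$ and $e$ for deterministic truthful mechanisms. Our impossibility results need many groups and do not determine the answer for $k=2$. They cover EFX mechanisms, but our matching mechanism is only EF1. Finally, they do not cover mechanisms that are fair only for the bids, or only in expectation.

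\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Related Works}

The model, the group versions of EF1~\cite{Budish,LMMS} and EFX~\cite{CKM}, and the budget balance condition come from Birmpas \emph{et al.}~\cite{BCCL}, who name fairness for the true valuations as a direction for further work. Other fairness notions in auctions concern the users who see the ads~\cite{CIJ}, or the equality of expected welfare between groups of buyers~\cite{JZLK}.

The closest work on the fair benchmark is that of Barman \emph{et al.}~\cite{BGJKN}. They give a truthful polynomial-time $1/2$-approximation of the best EF1 welfare when all valuations are multiples of one public additive function. They also prove hardness of approximation for agent-specific functions. Bu \emph{et al.}~\cite{BLLST} prove further hardness results for EF1 and EFX. They also show that, for unnormalized additive valuations, the price of fairness is linear in the number of agents. These lower bounds are either computational or relative to the unconstrained optimum. Ours are unconditional and relative to the fair optimum. We know of no earlier bound of this kind for group-fair position auctions.

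Conservative bidding is a case of partially verifiable information, as studied by Green and Laffont~\cite{GL}. Kr\"ahmer and Strausz~\cite{KS} show that every allocation rule is implementable when an agent can misreport in only one direction, and they characterize the rents through the monotone envelope. Yoon~\cite{Yoon} shows, in a discrete auction model, that ruling out overbidding does not increase the optimal revenue. For fair welfare with a fixed positive deficit allowance, our results show that it changes the optimal guarantee by a factor $k^{1/2-o(1)}$.

The proof of Theorem~\ref{thm:det} averages over random values and uses the independence of a bidder's threshold from her own value, as in lower bounds for competitive auctions~\cite{GHKSW}. Its constant comes from a calculation similar to the one behind the $1-1/e$ bound for online matching~\cite{KVV}.

\section{Summary of the Notation}

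\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$k$, $n=k-1$, $m$ & Numbers of groups, minority groups and slots.\\
$x_i$, $J_w$, $y$ & Rate of bidder $i$, slots of group $w$, and the majority's share of the slots.\\
$V_w(S,\vv)$ & Best value of group $w$ for the slots $S$.\\
$T(\bv)$, $t(\bv)$ & Sum of the groups' values for all slots, and highest effective bid.\\
$\pg(\bv)$, $d$ & GSP revenue, and the permitted deficit as a multiple of it.\\
$\tau$, $\kappa(w)$ & Threshold and quotas in Lemma~\ref{lem:market}.\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:rr}]
The rule maximizes declared welfare over a fixed set of outcomes. Suppose that bidder $i$ receives rate $x$ at bid $z$ and rate $x'$ at bid $z'>z$. Adding the two optimality inequalities gives $(z'-z)(x'-x)\ge0$, so the rule is monotone.

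For all $q,q'$, the $j$-th slot of $R_q$ precedes the $(j+1)$-th slot of $R_{q'}$ whenever the latter exists. Hence $V_w(R_q,\bv)\ge V_w(R_{q'}\setminus\{q'\},\bv)$. Since the outcome is sorted, it is EF1.

Giving $R_1$ to the group with the highest effective bid yields welfare at least $t(\bv)$. Also, $\sum_qV_w(R_q,\bv)\ge V_w([m],\bv)$ for each $w$. The $k$ cyclic assignments of bundles to groups therefore have average welfare at least $T(\bv)/k$. Finally, $T(\bv)\ge\OPT(\bv)$.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:market}]
Take $m$ large and put $\delta=m^{-1/2}<\alpha_n$. The $m-n$ ordinary slots have rate $\delta$. The majority has $m$ bidders of value $\delta$. Group $w\in[n]$ consists of its leader, $\lfloor\kappa(w)m\rfloor$ followers of value $\tau\delta/\kappa(w)$, and $m$ bidders of value zero. An ordinary slot is thus worth $1/m$ to a majority bidder and $\tau/(\kappa(w)m)$ to a follower in group $w$.

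Below, $o(1)$ refers to $m\to\infty$ and is uniform over outcomes and leaders' values. Call a matched pair \emph{mixed} if it places a leader in an ordinary slot or a non-leader in a premium slot. An outcome has at most $2n$ mixed pairs, each of value $O(\delta)$. Their total value is $o(1)$.

(a) A leader values an ordinary slot at most $\delta\max\Theta=o(1)$. From ordinary slots, the majority obtains at most $y$, and the followers of each minority group obtain at most $\tau$. All remaining welfare comes from mixed pairs or from leaders in premium slots.

(b) Use the given matching, and give all ordinary slots to the majority. The welfare is at least $1-n/m$. Each minority bundle is a single slot, so nobody envies it after that slot is removed. Each minority group receives at least $2\tau$ and values all the ordinary slots together at most $\tau+o(1)$. The outcome is therefore EFX.

(c) After any one slot is removed from $J_h$, at least $\lfloor\kappa(w)m\rfloor-1$ slots remain, each of rate at least $\delta$. The followers of $w$ value them at least $\tau-o(1)$. Comparing this with what group $w$ receives gives
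\[
\eta\tau+\frac{|J_w|\,\tau}{\kappa(w)m}+o(1)\ \ge\ \beta\bigl(\tau-o(1)\bigr).
\]
All three claims follow for sufficiently large $m$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:det}]
Let $L$ be a large integer, depending only on $\beta$ and $\xi$. Put $\varepsilon=1/L$ and $n=k-1$. Define $s_0=0$ and
\[
s_\ell=\min\{n,\lfloor(\ell+1)\varepsilon n\rfloor\},\qquad a_\ell=(\varepsilon/2)^{\ell-1}\qquad(\ell\in[L]).
\]
The premium slots in $(s_{\ell-1},s_\ell]$ have rate $a_\ell$. A leader of \emph{type} $\ell\in[L]$ has value $2\tau/a_\ell$, where $\tau$ is so small that $n\tau+2n\tau/a_L\le\varepsilon/n$. All quotas equal
\[
\kappa=\frac1{(1/e-3\varepsilon)(\beta-2\varepsilon)\,n},
\]
which lies in $(0,1]$ for large $n$. Apply Lemma~\ref{lem:market} with accuracy $\varepsilon/n$. By part~(a), every outcome has $\SW\le y+2\varepsilon/n$.

Call a leader of type $\ell$ \emph{served} if she holds one of the first $s_\ell$ slots. A served leader obtains at least $2\tau$, and an unserved one obtains at most $\varepsilon\tau$. In particular, a slot has rate at least $a_\ell$ exactly when it is among the first $s_\ell$.

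\emph{Many leaders are unserved.}
Draw the types independently and uniformly from $[L]$. Given the other types, let $\theta_w$ be the least type with which leader $w$ would be served, or $\infty$ if there is none. Then $\theta_w$ is independent of her own type. Define
\[
\mu_\ell=\frac1n\sum_w\Pr[\theta_w=\ell],\qquad u_\ell=(\ell-1)\varepsilon,\qquad z_\ell=\mu_\ell(1-u_\ell).
\]
Thus $z_\ell$ is the expected fraction of leaders with threshold $\ell$ and type at least $\ell$. The expected fraction of served leaders is at most $\sum_\ell z_\ell$.

By monotonicity, each leader counted by $z_\ell$ has rate at least $a_\ell$, and so holds one of the first $s_\ell$ slots. Hence
\begin{equation}\label{eq:prefix}
z_1+\dots+z_\ell\le(\ell+1)\varepsilon\qquad(\ell\in[L]).
\end{equation}
Let $f(u)=\max\{0,\,1-1/(e(1-u))\}$ on $[0,1)$. This function is nonincreasing, is at most $1$, and has integral $1-2/e$. The definition of $z_\ell$ gives $z_\ell\le\mu_\ell/e+z_\ell f(u_\ell)$. Using $\sum_\ell\mu_\ell\le1$ and summation by parts with~\eqref{eq:prefix}, we get
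\[
\sum_\ell z_\ell\ \le\ \frac1e+2\varepsilon f(0)+\varepsilon\sum_{\ell=2}^Lf(u_\ell)
\ \le\ \frac1e+2\varepsilon+\int_0^1f\ =\ 1-\frac1e+2\varepsilon .
\]

\emph{A bad profile.}
Call a profile \emph{feasible} if, for every $\ell$, at most $s_\ell$ leaders have type at most $\ell$. By the law of large numbers, the profile is feasible with probability at least $1-\varepsilon$ when $n$ is large. So at some feasible profile $\vv$, at least $(1/e-3\varepsilon)n$ leaders are unserved.

Suppose that $y\ge\kappa$ at $\vv$. By Lemma~\ref{lem:market}(c), the group of each unserved leader holds at least a $(\beta-2\varepsilon)\kappa$ fraction of the slots. Together these groups hold all the slots, which contradicts $y>0$. Hence $\SW\le\kappa+2\varepsilon/n$.

On the other hand, placing the leaders in increasing order of type serves them all. Lemma~\ref{lem:market}(b) gives $\OPTx(\vv)\ge1-\varepsilon/n$, while $\OPT(\vv)\le1+2\varepsilon/n$. Taking $L$ and then $k$ large proves both inequalities.
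\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
Constants in $O(\cdot)$ depend only on $\beta$. Put $n=k-1$, $B=\lceil4/\beta\rceil\ge4$ and $r=r(k,d)$, and assume $k\ge17B^2(1+d)$. Note that
\begin{equation}\label{eq:rbound}
r\le\Lambda^22^{-\Lambda}+\Lambda2^{-\Lambda/2}=O(1).
\end{equation}

\emph{Step 1: the market.}
Let $L$ be the largest positive integer such that
\[
16L^2B^{L+1}\le n\qquad\text{and}\qquad dB^{2L}\le n .
\]
Both conditions hold for $L=1$. They imply $B^L\le n/2$ and $dB^L\le n/2$, so $L\le\Lambda$. One of them fails for $L+1$, so $B^{-L}=O(L^2/n+\sqrt{d/n})$. Altogether,
\begin{equation}\label{eq:small}
B^{-L}+\frac{L^2}n+L\sqrt{\frac dn}=O(r).
\end{equation}
Define $N=\lfloor n/L\rfloor\ge n/(2L)$, $s_0=0$, $\kappa_0=1$, and
\[
s_\ell=16LB^{\ell+1},\qquad\kappa_\ell=\frac1{LB^\ell}\qquad(\ell\in[L]).
\]
Then $s_L\le N$, $\kappa_L\ge1/n$, $\kappa_\ell\le\kappa_{\ell-1}/B$, and $s_\ell\kappa_\ell=16B$.

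The premium slots in $(s_{\ell-1},s_\ell]$ have rate $\kappa_{\ell-1}$, and those in $(s_L,n]$ have rate $1/n$. The sum $A$ of the premium rates satisfies
\[
A\le s_1+\sum_{\ell=2}^Ls_\ell\kappa_{\ell-1}+1=16B^2L+16B^2(L-1)+1\le32B^2L .
\]
Put
\[
H=\frac{32}N+\sqrt{\frac dn},\qquad\tau=\frac H{4n}.
\]
Form $L$ disjoint \emph{classes} of $N$ minority groups each. A group in class $\ell$ has quota $\kappa_\ell$. Independently of all others, its leader is
\begin{itemize}[nosep]
\item \emph{low}, with value $2\tau/\kappa_{\ell-1}\le H/2$, with probability $q_\ell=s_\ell/(4N)\le1/4$;
\item \emph{high}, with value $H$, otherwise.
\end{itemize}
The remaining $n-LN$ minority groups have quota $1$, and their leaders are always high.

Apply Lemma~\ref{lem:market} with accuracy $\varepsilon=B^{-L}\le\beta/4$. By part~(a) and~\eqref{eq:small}, every outcome satisfies
\begin{equation}\label{eq:sw}
\SW\le y+\Delta,\qquad\text{where }\ \Delta=HA+n\tau+B^{-L}=O(r).
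\end{equation}
In particular, $\OPT(\vv)\le1+\Delta$ at every profile.

\emph{Step 2: fairness alone costs little.}
Let $Z_\ell$ be the number of low leaders in class $\ell$. It is binomial with mean $s_\ell/4$. Let $\mathcal E$ be the event that $s_\ell/8\le Z_\ell\le s_\ell/2$ for all $\ell$. The Chernoff bounds for a binomial $Z$ of mean $\mu$ state that $\Pr[Z<\mu/2]\le e^{-\mu/8}$ and $\Pr[Z>2\mu]\le e^{-\mu/3}$. They give
\[
\Pr[\neg\mathcal E]\le2Le^{-s_1/32}=2Le^{-LB^2/2}\le B^{-L},
\]
where we used $2L\le2^L$ and $e^{B^2/2}\ge2B$.

On $\mathcal E$, classes $1,\dots,\ell$ contain at most $(s_1+\dots+s_\ell)/2\le s_\ell$ low leaders. Place the low leaders first, in increasing order of class, and then the high ones. A low leader of class $\ell$ receives rate at least $\kappa_{\ell-1}$, and hence value at least $2\tau$. A high leader receives value at least $H/n=4\tau$. By Lemma~\ref{lem:market}(b),
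\begin{equation}\label{eq:bench}
\E[\OPTx]\ge(1-B^{-L})^2\ge\tfrac12 .
\end{equation}
Together with~\eqref{eq:small} and~\eqref{eq:sw}, this proves $\E[\OPTx]\ge(1-O(r))\,\E[\OPT]$.

\emph{Step 3: a large majority share requires serving low leaders.}
Fix a $\beta$-EF1 BNE, and let $W=\E[\SW]$. For a leader $i$ in one of the classes, let $x_i^-$ and $x_i^+$ be her expected rates given that she is low and high, respectively. Let $X=\sum_ix_i^-$, summed over these $LN$ leaders. Let $C_\ell$ be the number of low leaders of class $\ell$ who hold one of the first $s_\ell$ slots. We claim that, almost surely on $\mathcal E$,
\begin{equation}\label{eq:claim}
y\ge\kappa_\ell\quad\Longrightarrow\quad C_\ell\ge s_\ell/16\qquad(\ell\in[L]).
\end{equation}

A low leader of class $\ell$ who holds none of the first $s_\ell$ slots has rate at most $\kappa_\ell$. She therefore obtains at most $2\tau/B\le\beta\tau/2$. If $y\ge\kappa_\ell$, Lemma~\ref{lem:market}(c) shows that her group holds a fraction at least
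\[
\frac\beta4\,\kappa_\ell\ \ge\ \frac{\kappa_\ell}B\ =\ \frac{16}{s_\ell}
\]
of the slots. There can be at most $s_\ell/16$ such groups. Since $Z_\ell\ge s_\ell/8$, claim~\eqref{eq:claim} follows.

If $y\ge\kappa_L$, let $\ell\in[L]$ be the least index with $y\ge\kappa_\ell$. Then $y\le\kappa_{\ell-1}$, and on $\mathcal E$ we have $16C_\ell/s_\ell\ge1$. So, almost surely on $\mathcal E$,
\[
y\le\kappa_L+\sum_{\ell=1}^L\frac{16}{s_\ell}\,\kappa_{\ell-1}C_\ell .
\]
Each leader counted by $C_\ell$ has rate at least $\kappa_{\ell-1}$. Thus
\[
\E[\kappa_{\ell-1}C_\ell]\le q_\ell\sum_{i\text{ in class }\ell}x_i^- .
\]
Also, $16q_\ell/s_\ell=4/N$ for every $\ell$. Using~\eqref{eq:sw}, $\kappa_L\le B^{-L}$, and $y\le1$ outside $\mathcal E$, we obtain
\begin{equation}\label{eq:key}
W\le\Delta+2B^{-L}+\frac{4X}N=O(r)+\frac{4X}N .
\end{equation}

\emph{Step 4: conservative bidders.}
A high leader may use her low type's strategy, since those bids do not exceed her value. Values are independent, so she then receives the expected rate and makes the expected payment of her low type. That type has nonnegative expected utility, and the two values differ by at least $H/2$. Her equilibrium utility when high is therefore at least $Hx_i^-/2$.

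Each leader is high with probability at least $1/2$, and every type of every bidder has nonnegative expected utility. So the bidders' total expected utility is at least $HX/4$. This total equals $W$ plus the expected deficit. Since $\bv\le\vv$, we have $\pg(\bv)\le\OPT(\vv)\le1+\Delta$, and hence
\[
\frac{HX}4\le W+d(1+\Delta).
\]
The choice of $H$ gives $HN\ge32$ and $d/(HN)\le\sqrt{dn}/N\le2L\sqrt{d/n}$. Therefore
\[
\frac{4X}N\le\frac{16\bigl(W+d(1+\Delta)\bigr)}{HN}
\le\frac W2+32(1+\Delta)L\sqrt{\frac dn}=\frac W2+O(r),
\]
where the last step uses~\eqref{eq:rbound}, \eqref{eq:small} and~\eqref{eq:sw}. Substituting into~\eqref{eq:key} gives $W=O(r)$. With~\eqref{eq:bench}, this proves~(i).

\emph{Step 5: unrestricted bidders.}
Now each type of a leader may imitate the other. Adding the two equilibrium inequalities cancels the payments and gives $x_i^+\ge x_i^-$. So $X$ is at most the expected total rate of the leaders. There are only $n$ leaders, so this total is at most $A$. Thus $4X/N=O(L^2/n)$, and~\eqref{eq:key} gives $W=O(r)$. Taking $d=0$ and using~\eqref{eq:bench} proves~(ii).
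\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:mech}]
If $d<5/k$, then $\sqrt{d/(5k)}<1/k$, and Proposition~\ref{prop:rr} gives all the claims. Assume $d\ge5/k$. Then
\begin{equation}\label{eq:lambda}
\lambda^2k\le d/5\qquad\text{and}\qquad\lambda\le d/5 .
\end{equation}

\emph{Fairness and welfare.}
Sorting an outcome keeps the sets $J_w$ and lowers no group's value. So a sorted optimal EF1 outcome exists, and the mechanism is well defined. Both of its possible outcomes are EF1. Both have at least the welfare of best round robin, and hence at least $\OPT(\bv)/k$.

At an active profile, the expected welfare is at least $\lambda\,\OPTone(\bv)$. At an inactive profile, either $t(\bv)>\OPT(\bv)/4$ or $T(\bv)/k>\lambda\,\OPT(\bv)$. In both cases Proposition~\ref{prop:rr} gives welfare at least $\lambda\,\OPT(\bv)$.

\emph{Incentives.}
The function $\bar x_i$ is nondecreasing and bounded, so the integral in~\eqref{eq:pay} exists. A bid $b\le v_i$ gives expected utility
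\[
\int_0^b\bar x_i(z)\,\mathrm dz+(v_i-b)\,x_i(b)\ \le\ \int_0^{v_i}\bar x_i(z)\,\mathrm dz,
\]
with equality at $b=v_i$. This proves truthfulness for conservative bidders. Since $P_i\le b_ix_i(b_i)$, a bidder never pays more than $b_i$ times her realized rate. Her realized utility is thus nonnegative.

\emph{GSP revenue.}
We claim that
\begin{equation}\label{eq:rev}
\OPT(\bv')\le4\,\pg(\bv)\qquad\text{whenever $\bv'\le\bv$ and $\bv'$ is active.}
\end{equation}
Run GSP on $\bv$, and let $e_j=\alpha_{j,g(\pi(j))}b_{\pi(j)}$. The price of slot $j<m$ is at least $e_{j+1}$, so $\pg(\bv)\ge\sum_{j=2}^me_j$.

Take an optimal matching for $\bv'$, and delete the pairs that contain slot $1$ or bidder $\pi(1)$. By~\eqref{eq:active}, this loses at most $2t(\bv')\le\OPT(\bv')/2$. Consider a remaining pair $(i,j)$. If $i$ is still available when GSP fills slot $j$, then $\alpha_{j,g(i)}b'_i\le e_j$. Otherwise $i=\pi(j')$ for some $2\le j'<j$, and $\alpha_{j,g(i)}b'_i\le e_{j'}$. Each $e_j$ with $j\ge2$ is used at most twice, once through its slot and once through its bidder. Hence $\OPT(\bv')/2\le2\pg(\bv)$, which is~\eqref{eq:rev}.

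\emph{Transfers to one bidder.}
Fix $\bv$. Let $x_i^0(z)$ be the rate of $i$ under best round robin at $(z,\bv_{-i})$. Call $i$ \emph{exposed} if $(z,\bv_{-i})$ is active for some $z\le b_i$. If $i$ is not exposed, then $x_i=x_i^0$ on $[0,b_i]$. This function is nondecreasing, so $P_i\ge0$.

If $i$ is the $j$-th highest bidder of her group at $\bv$, put $\hat x_i=\alpha_{j,g(i)}$, with $\hat x_i=0$ for $j>m$. Then $\sum_ib_i\hat x_i=T(\bv)$. Lowering her bid cannot improve her rank. So for $z\le b_i$, every sorted outcome at $(z,\bv_{-i})$ gives her rate at most $\hat x_i$. As $x_i^0$ is nondecreasing,
\[
\bar x_i(b_i)\le(1-\lambda)\,x_i^0(b_i)+\lambda\hat x_i .
\]
By~\eqref{eq:pay}, $-P_i\le b_i\bigl(\bar x_i(b_i)-x_i(b_i)\bigr)$. We always have $x_i(b_i)\ge(1-\lambda)x_i^0(b_i)$, and $x_i(b_i)=x_i^0(b_i)$ when $\bv$ is inactive. Therefore
\begin{equation}\label{eq:sub}
-P_i\le\lambda b_i\hat x_i\ \text{ always},\qquad
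-P_i\le\lambda b_i\bigl(\hat x_i-x_i^0(b_i)\bigr)\ \text{ if $\bv$ is inactive.}
\end{equation}

\emph{Total transfers.}
In every realization the deficit is at most $D=\sum_i\max\{0,-P_i\}$. If nobody is exposed, then $D=0$. Otherwise, let $i^*$ be a bidder who attains $t(\bv)$. There are two cases.

\textbf{Case 1:} $\bv$ is active, or some bidder other than $i^*$ is exposed. Then some active $\bv'\le\bv$ differs from $\bv$ in at most one coordinate, which is not $i^*$. Thus $t(\bv')=t(\bv)$. Lowering one bid reduces $T$ by at most $t(\bv)$, so~\eqref{eq:active} gives
\[
T(\bv)\le T(\bv')+t(\bv')\le(\lambda k+\tfrac14)\,\OPT(\bv').
\]
By~\eqref{eq:sub}, \eqref{eq:rev} and~\eqref{eq:lambda},
\[
D\le\lambda T(\bv)\le(4\lambda^2k+\lambda)\,\pg(\bv)\le d\,\pg(\bv).
\]

\textbf{Case 2:} $\bv$ is inactive, and only $i^*$ is exposed. Take an active profile $\bv'=(z,\bv_{-i^*})$ with $z\le b_{i^*}$. Best round robin at $\bv$ has welfare at least $t(\bv)$. The bidders other than $i^*$ contribute at most $\OPT(\bv')$ to it. Hence
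\[
b_{i^*}\hat x_{i^*}\le t(\bv)\le b_{i^*}\,x^0_{i^*}(b_{i^*})+\OPT(\bv').
\]
By~\eqref{eq:sub}, \eqref{eq:rev} and~\eqref{eq:lambda}, $D\le\lambda\,\OPT(\bv')\le4\lambda\,\pg(\bv)\le d\,\pg(\bv)$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:rho}]
The lower bound is Theorem~\ref{thm:mech}. For $k\ge c(1+d)$, Theorem~\ref{thm:main}(i) with $\beta=1$ gives $\rho(k,d)\le c\,r(k,d)$, because $\OPTx\le\OPTone$. This implies the upper bound, as $\Lambda\le\log_2k$. For $k<c(1+d)$, the quantity $1/k+\sqrt{d/k}$ is bounded below by a positive constant, and the upper bound follows from $\rho\le1$.

If $1+d=\Omega(k)$, the lower bound is $\Omega(1)$. Conversely, \eqref{eq:rbound} shows that $r(k,d)\to0$, and hence $\rho(k,d)\to0$, whenever $k/(1+d)\to\infty$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:bcce}]
Pay each bidder an additional $\zeta b_i/\bigl(|I|(1+b_i)\bigr)$. These bonuses sum to less than $\zeta$, and each is strictly increasing in the bid. By Theorem~\ref{thm:mech}, bidding $v_i$ is now strictly better than any lower bid, whatever the others bid. Suppose that a BCCE gave positive probability to a bid $b_i<v_i$. Then bidder $i$, at value $v_i$, would gain strictly by switching to the fixed bid $v_i$. So every BCCE is truthful. The allocation rule is unchanged, and its fairness and welfare guarantees apply.
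\end{proof}

\end{document}
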